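\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\sS}{\mathsf S}
\newcommand{\sV}{\mathsf V}
\newcommand{\one}{\mathbf 1}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\proofidea}{\par\medskip\noindent\textit{Proof idea.}\ }
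\title{The price of optional stopping in large-scale testing:\\ a universal dynamic $e$-closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Any-time-valid multiple testing usually gives each hypothesis its own $e$-process, so that each hypothesis pays separately for optional stopping. We show that this cost can be made negligible when there are many discoveries. For bounded data streams we construct one dynamic $e$-closure that controls simultaneous SupFDR in finite samples under arbitrary dependence, data-dependent arrivals and adaptive sampling. On a platform where arms keep arriving, we determine the optimal long-run discovery rate of any valid procedure. The closure attains it for every distribution of the arms' records, up to an arbitrarily small loss in level. If the arms are stopped by a common nonrandomized rule, knowing that rule does not improve the rate. When $m$ dependent streams are sampled in parallel, the closure reproduces the Benjamini--Hochberg procedure on ordinary, unadjusted $z$-tests, simultaneously at all large times $t$, once the number of discoveries is large compared with $\lambda\log\log(mt)$. Here $\lambda$ is the unknown top eigenvalue of the covariance matrix, and the order of this threshold is sharp. In contrast, procedures that only combine coordinate $e$-processes can have trivial power in this regime.
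\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that hypotheses keep arriving, that their data streams are dependent in an unknown way, and that sampling may be stopped at will. One expects a procedure that remains valid under these conditions to discover much less than the Benjamini--Hochberg (BH) procedure does in a planned experiment. \citet{deHeide} proved that every procedure with stopped-FDR control is contained in a dynamic $e$-closure. This reduces the matter to one question: how powerful can a dynamic $e$-closure be?

The results of that paper suggest a pessimistic answer. Coherent admissible pointwise mergers must divide one summable weight budget among all hypotheses. BH can fail after global stopping even if its inputs are independent at each fixed time. Direct betting on intersections, random arrivals and useful conditions for stopped BH are left open.

We show that, to first order, the loss of power is avoidable. Optional stopping can make a single null stream look significant, but it cannot make a bettor win systematically against many null streams. Every betting strategy therefore imposes a linear constraint on the indicator vector of the true nulls. Running many strategies adds only a lower-order term to each constraint, and all hypotheses share that term. The strategies suited to the design that was actually used can thus be selected after the data have been seen.

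\subsection{Motivating examples: two ways for an experiment to grow}

In a \emph{platform}, a few arms recruit at any moment, possibly against a shared control. Each arm is closed by a rule that the analyst may not know, and a new arm takes its place. The relevant quantity is the long-run fraction of arms that can be declared effective.

In a \emph{parallel experiment}, each unit yields many dependent measurements, and the sample size is not fixed. The natural benchmark at time $t$ is BH on the usual $z$-tests, computed as if $t$ had been planned. One procedure will serve for both examples.

\subsection{Main contributions}

\begin{enumerate}
\item \textbf{A universal closure.} We define a symmetric, persistent procedure with finite-sample SupFDR control under arbitrary dependence, arrivals and sampling (Theorem~\ref{thm:valid}). Its only inputs are the level $\alpha$ and a slack $\delta$, and it is computed by linear and semidefinite programming.
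\item \textbf{The optimal discovery rate of a platform.} The best rate is determined by the supermartingale components of the distribution of the arms' records, and the closure attains it (Theorem~\ref{thm:platform}). Optional stopping costs nothing under nonrandomized stopping rules (Corollary~\ref{cor:free}), but it can have a cost under randomized ones.
\item \textbf{Fixed-sample BH power at all times.} In a parallel experiment the closure certifies the rejection sets of BH and of its adaptive version, with an explicit error that is uniform in time (Theorem~\ref{thm:bh}). Signals may be sparse, and dependence enters through one eigenvalue. This also gives a sufficient condition for approximate validity of stopped BH.
\item \textbf{Necessity.} The required number of discoveries has the right order (Proposition~\ref{prop:lil}). No method that treats coordinate $e$-processes as black boxes has comparable power (Proposition~\ref{prop:blackbox}).
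\end{enumerate}

\subsection{Related work}

Closed testing with post-hoc bounds is due to \citet{GS}, and $e$-closure to \citet{XuClosure}. The main any-time-valid FDR methods combine coordinate $e$-processes or always-valid $p$-values \citep{JJ,Johari,XWR,WDR,TGHa,deHeide}. Among procedures whose inputs are arbitrary $e$-values, weighted closed eBH procedures form a complete class \citep{SW}. For running maxima, \citet{TGHb} reduce the Simes correction to $\log\log m$ in a common filtration. Their factor divides the level, and it applies to $p$-values that are already always-valid. Our iterated logarithm is a required number of discoveries, and our $p$-values are not adjusted for stopping.

The closest precursor of Theorem~\ref{thm:bh} is \citet{PZB}. They showed that unadjusted interim looks asymptotically do not affect the FDR of BH, when sample sizes are increased together and the global null is excluded. \citet{LS} study BH for dependent $t$-statistics at a fixed sample size, under sparsity conditions on the correlations. Permutation bounds adapt to dependence in finite samples, but need a joint invariance assumption and a fixed sample size \citep{HSG}. We obtain exact validity without a dependence assumption, an unbounded time horizon and a sharp threshold. Theorem~\ref{thm:platform} is a sequential counterpart of the identification of the null proportion with the largest null component of a mixture \citep{GW}.

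Several ingredients are borrowed. We bet on bounded means as in \citet{WSR}. Joint bets on several streams appear in \citet{MB}, and products of sequential $e$-values are used for closed testing by \citet{FR}. Following the conditional rejection probability of a fixed-sample test is the idea of \citet{MS} and \citet{KvM}, and doing so pathwise through the heat equation follows \citet{SV}. The estimator of the null proportion is that of \citet{Storey}.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Streams in a global filtration}

Let $(\F_t)_{t\ge0}$ be the global filtration. At update $t\ge1$, the hypotheses that have arrived form a finite set $I_t\subseteq\mathbb N$, increasing in $t$, and the streams in $O_t\subseteq I_t$ are sampled. Both sets are $\F_{t-1}$-measurable and otherwise arbitrary. The observation $X_{i,t}\in[-1,1]$ is $\F_t$-measurable, and $X_{i,t}=0$ for $i\notin O_t$. The null hypotheses are
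\begin{equation}
 H_i:=\{P:\ \E_P[X_{i,t}\mid\F_{t-1}]\le0\text{ for all }t\}.
\end{equation}
For instance, $X_{i,t}$ may be the difference between the outcomes of arm $i$ and of a shared control. Nothing is assumed about the joint law of the observations made at one update, or about non-null streams. Write $\calN(P):=\{i:P\in H_i\}$.

\subsection{Reports and error criteria}

A \emph{report} at time $t$ is a vector $\varphi\in[0,1]^{I_t}$. Its size is $|\varphi|:=\sum_i\varphi_i$, and
\[
 \FDP_S(\varphi):=\frac{\sum_{i\in S\cap I_t}\varphi_i}{|\varphi|},\qquad 0/0:=0.
\]
Rejection sets are identified with their indicator vectors. Fractional reports play the role of randomized tests. After being scaled down to size $\lfloor|\varphi|\rfloor$, a report is an average of sets of that size, and drawing one of these sets after stopping does not increase the FDR.

A procedure certifies a family $\C_t$ of reports. It controls \emph{stopped FDR} at level $\alpha$ if $\E_P[\FDP_{\calN(P)}(\varphi)]\le\alpha$ for every $P$, every almost surely finite stopping time $\tau$ and every $\F_\tau$-measurable choice $\varphi\in\C_\tau$. It controls \emph{simultaneous SupFDR}, which is stronger, if
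\[
 \E_P\Big[\sup_{t}\sup_{\varphi\in\C_t}\FDP_{\calN(P)}(\varphi)\Big]\le\alpha\qquad\text{for every }P.
\]
It is \emph{persistent} if $\C_t\subseteq\C_{t+1}$, where reports are padded with zeros.

\section{A closure generated by betting strategies}\label{sec:closure}

\subsection{The forward validity theorem}

Fix $0<\delta<\alpha<1$. A \emph{dictionary} is a countable set $\K$ with weights $\pi_k>0$ summing to at most one. Each $k\in\K$ specifies $\F_{t-1}$-measurable stakes $a^k_{i,t}\ge0$, which vanish for $i\notin I_t$. At time $t$ a finite subset $\K_t\subseteq\K$ is consulted. The gains, their realized covariation and the largest total stake are
\[
 G^k_{i,t}:=\sum_{s\le t}a^k_{i,s}X_{i,s},\qquad
 (Q^k_t)_{ii'}:=\sum_{s\le t}a^k_{i,s}a^k_{i',s}X_{i,s}X_{i',s},\qquad
 B^k_t:=\max_{s\le t}\sum_ia^k_{i,s}.
\]
Let $\Lambda(Q):=\max\{\tr(Q\Gamma):\Gamma\succeq0,\ \Gamma_{ii}\le1\text{ for all }i\}$. This standard semidefinite relaxation satisfies $\one_S^\top Q\one_S\le\Lambda(Q)$ for every $S$. Define the penalty
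\begin{equation}\label{eq:penalty}
 D^k_t:=\min\Big\{2^{-j}\Lambda(Q^k_t)+2^j\log\frac{j(j+1)}{\delta\pi_k}:\ j\in\{1,2,\dots\},\ 2^j\ge2B^k_t\Big\}.
\end{equation}

\begin{definition}[Betting closure]
The plausible null configurations at time $t$ form the polytope
\[
 \calP_t:=\Big\{x\in[0,1]^{I_t}:\ \sum_ix_iG^k_{i,s}\le D^k_s\text{ for all }s\le t\text{ and }k\in\K_s\Big\}.
\]
The false-discovery bound and the certified family are
\begin{equation}
 F_t(\varphi):=\max_{x\in\calP_t}\sum_ix_i\varphi_i,\qquad
 \C_t:=\{\varphi:\ F_t(\varphi)\le(\alpha-\delta)|\varphi|\}.
\end{equation}
\end{definition}

\begin{theorem}[Finite-sample validity]\label{thm:valid}
For every dictionary and every $P$, with probability at least $1-\delta$,
\begin{equation}\label{eq:cover}
 \sum_{i\in\calN(P)\cap I_t}\varphi_i\le F_t(\varphi)\qquad\text{for all }t\text{ and all reports }\varphi.
\end{equation}
The procedure $\C$ is persistent and controls simultaneous SupFDR at level $\alpha$.
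\end{theorem}

\begin{proof}
For $S\subseteq\mathbb N$, finite or not, put
\[
 M^S_t:=\sum_{k\in\K}\sum_{j\ge1}\frac{\pi_k}{j(j+1)}\prod_{s\le t}
 \Big(1+2^{-j}\,\one\Big\{\sum_{i\in S}a^k_{i,s}\le2^{j-1}\Big\}\sum_{i\in S}a^k_{i,s}X_{i,s}\Big).
\]
Each factor lies in $[1/2,3/2]$, and has conditional expectation at most one if $S\subseteq\calN(P)$. By Ville's inequality, $\sup_tM_t^{\calN(P)}<1/\delta$ with probability at least $1-\delta$.

Suppose that $M^S_s<1/\delta$ and $2^j\ge2B^k_s$. All indicators in the $(k,j)$ term then equal one. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
 2^{-j}\sum_{i\in S}G^k_{i,s}-4^{-j}\Lambda(Q^k_s)\le\log\frac{j(j+1)}{\delta\pi_k}.
\]
Thus $\max_{s\le t}M^S_s<1/\delta$ implies $\one_{S\cap I_t}\in\calP_t$, which proves~\eqref{eq:cover}. On that event every certified report has FDP at most $\alpha-\delta$, and the complement contributes at most $\delta$ to the SupFDR. Finally, a point of $\calP_{t+1}$ restricts to a point of $\calP_t$, which gives persistence.
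\end{proof}

\begin{remark}[Relation to dynamic $e$-closure]
Put $E^S_t:=(\alpha-\delta+\one\{\max_{s\le t}M^S_s\ge1/\delta\})/\alpha$. These are time-monotone intersection $e$-processes with $E^S_t=E_t^{S\cap I_t}$, and every $\varphi\in\C_t$ satisfies $\FDP_S(\varphi)\le\alpha E^S_t$ for all $S$. So $\C$ is a shortcut for a dynamic $e$-closure in the sense of \citet{deHeide}. The rigidity theorem of that paper does not apply, since $E^S$ is not a pointwise merger.
\end{remark}

\subsection{The universal dictionary}\label{sec:dictionary}

From now on we use one dictionary, consisting of two families. Neither refers to the labels of the hypotheses.

\paragraph{Record strategies.} The \emph{record} of a stream is the list of its observations. Let $\Y:=\bigsqcup_{l\ge1}[-1,1]^l$. A \emph{strategy} is a bounded Borel function $g\ge0$ on $\Y\cup\{\varnothing\}$ that vanishes on all sufficiently long records. Its gain on a record $y$ of length $|y|$ is
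\[
 G^g(y):=\sum_{j\le|y|}g(y_1,\dots,y_{j-1})\,y_j.
\]
Let $g_1,g_2,\dots$ enumerate the strategies that, on each $[-1,1]^l$ with $l\ge0$, are the positive part of a polynomial with rational coefficients. The element $g_k$ has weight $2^{-k-1}$. It stakes $g_k(\text{current record of }i)$ on each $i\in O_t$, and nothing on other streams.

\paragraph{Threshold strategies.} These imitate a $z$-test with threshold $z$ at time $n$. For each integer $L\ge2$, take all triples $(L,n,z)$ with
\[
 n\in\{\lceil(1+L^{-8})^j\rceil:j\ge1\}\cap[L,2e^L],\qquad z\in L^{-2}\mathbb Z\cap[-1,L].
\]
There are $O(L^{12})$ of them, and they share the weight $1/(2L(L-1))$ equally. Let $\Pb$ be the standard normal survival function, and put
\[
 \eta:=L^{-6},\qquad h(y,\zeta):=e^{-2L}+\Pb\Big(\frac{z-y}{\sqrt{1+2\eta-\zeta}}\Big),\qquad w:=h(0,0).
\]
Let $A_i$ be the last time before stream $i$ arrives, so that $I_t=\{i:A_i<t\}$. Write
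\[
 \sS_{i,t}:=\sum_{s\le t}X_{i,s},\qquad\sV_{i,t}:=\sum_{s\le t}X_{i,s}^2,\qquad J:=\{i:A_i\le n-n/L\}.
\]
The first $n_0:=\lceil\sqrt n\rceil$ updates of a stream $i\in J$ are used to forecast $\sV_{i,n}$. For $t\ge A_i+n_0$, set
\[
 v_i:=\frac{n-A_i}{n_0}\sV_{i,A_i+n_0},\qquad
 y_{i,t}:=\frac{\sS_{i,t}-\sS_{i,A_i+n_0}}{\sqrt{v_i}},\qquad
 \zeta_{i,t}:=\frac{\sV_{i,t}-\sV_{i,A_i+n_0}}{v_i}.
\]
Call $i\in J$ \emph{in play} at time $t$ if $A_i+n_0<t\le n$, $v_i\ge n/L^2$ and $\zeta_{i,t-1}\le1+\eta/2$. With the wealth $W_{i,t}:=w+G_{i,t}$, the stake is
\begin{equation}\label{eq:stake}
 a_{i,t}:=W_{i,t-1}\min\big\{\tfrac12,\ v_i^{-1/2}\,\partial_y\log h(y_{i,t-1},\zeta_{i,t-1})\big\}
\end{equation}
if $i$ is in play, and zero otherwise.

\medskip
Let $\K_t$ consist of $g_1,\dots,g_t$ and the triples with $n\le2t$. Then $\calP_t$ has polynomially many constraints. Each penalty requires one semidefinite program, and $F_t(\varphi)$ is the value of a linear program. By duality, the largest certified report also solves a linear program.

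\section{The optimal discovery rate of a platform}\label{sec:platform}

In a \emph{platform of width $b$}, the arms $1,2,\dots$ arrive one at a time, at most $b$ arms are open at once, and only open arms are sampled. Each arm is eventually closed, with final record $Y_i\in\Y$. Let $T_m<\infty$ be the first time at which $I_t=\{1,\dots,m\}$. The platform has \emph{record law} $\mu$ if $m^{-1}\sum_{i\le m}\chi(Y_i)\to\int\chi\,d\mu$ almost surely for each bounded Borel function $\chi$. This allows dependence between concurrent arms. The law $\mu$ reflects both the effects and the stopping behaviour, and neither is known to the procedure.

For the converse we use the \emph{canonical platform} on $\Y^{\mathbb N}$. At each update one new arm opens if fewer than $b$ are open. The next entry of every open record is then revealed, together with whether it is the last. The filtration is generated by what has been revealed. Under $P_\mu:=\mu^{\otimes\mathbb N}$ the record law is $\mu$.

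\subsection{Null components}

A finite measure $\nu$ on $\Y$ is \emph{null} if $\int G^g\,d\nu\le0$ for every strategy $g$. For a probability measure this says that $y_j$ has nonpositive conditional mean given $y_1,\dots,y_{j-1}$ and $|y|\ge j$. In other words, it is the law of a null stream under some stopping rule, possibly randomized. For Borel $\psi:\Y\to[0,1]$ and $r\in(0,1]$, define
\begin{equation}\label{eq:limit}
 F_\mu(\psi):=\sup\Big\{\int\psi\,d\nu:\ \nu\le\mu,\ \nu\text{ null}\Big\},\qquad
 \alpha_\mu(r):=\frac1r\inf\Big\{F_\mu(\psi):\int\psi\,d\mu=r\Big\}.
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
$F_\mu(\psi)=\inf_k\int(\psi-G^{g_k})^+\,d\mu$.
\end{lemma}

\begin{proof}
The densities $f=d\nu/d\mu\in[0,1]$ form a convex weak$^*$-compact subset of $L^\infty(\mu)$, and the gains form a convex cone in $L^1(\mu)$. The minimax theorem of \citet{Sion} applies to the separately affine and continuous function $\int f(\psi-G^g)\,d\mu$. Its infimum over $g$ is $\int f\psi\,d\mu$ if $f\mu$ is null, and $-\infty$ otherwise. Its maximum over $f$ is $\int(\psi-G^g)^+d\mu$. This proves the identity with the infimum over all strategies. Polynomials are dense in $L^1$ of every finite measure on a cube, so the $G^{g_k}$ are dense in the cone.
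\end{proof}

\subsection{Attainment and converse}

\begin{theorem}[Optimal discovery rate]\label{thm:platform}
Let $\mu$ be any probability measure on $\Y$, and let $r\in(0,1]$.
\begin{enumerate}
\item[(a)] On every platform with record law $\mu$, and for every $\psi$, almost surely
\begin{equation}\label{eq:attain}
 \limsup_{m\to\infty}\frac1mF_{T_m}\big((\psi(Y_i))_{i\le m}\big)\le F_\mu(\psi).
\end{equation}
If $\alpha_\mu(r)<\alpha-\delta$, then almost surely $\C_{T_m}$ contains a report of size at least $rm$ for all large $m$.
\item[(b)] On the canonical platform, let $\varphi$ be any report made at time $T_m$, possibly randomized and possibly designed with knowledge of $\mu$. Suppose that its FDR is at most $\alpha$ whenever the records are independent with laws absolutely continuous with respect to $\mu$. Then every null $\nu\le\mu$ satisfies
\begin{equation}\label{eq:key}
 \E_{P_\mu}\Big[\frac1{|\varphi|}\sum_{i\le m}\varphi_i\frac{d\nu}{d\mu}(Y_i)\Big]\le\alpha,
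\end{equation}
and $P_\mu(|\varphi|<rm)\ge\alpha_\mu(r)-\alpha$.
\end{enumerate}
\end{theorem}

So $\alpha_\mu(r)$ is the critical level for discovering a fraction $r$ of the arms with probability tending to one. Below it no valid procedure succeeds. Above it, up to the slack $\delta$, the same procedure succeeds for every $\mu$.

\proofidea The penalty of each record strategy is $o(m)$, so Lemma~\ref{lem:dual} gives~(a). For~(b), any null component of $\mu$ can be realized by true nulls without changing the law of the data. See Appendix~\ref{app:platform}.

\subsection{When is optional stopping free?}

\begin{corollary}[Nonrandomized stopping rules]\label{cor:free}
Let $\tau\ge1$ be a stopping time of the coordinate filtration on $[-1,1]^{\mathbb N}$, and let $\mu$ be concentrated on the records at which $\tau$ stops.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:platform}(b) applies to every procedure that controls FDR when all arms are stopped by $\tau$. Knowing the design therefore does not lower the critical level.
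\item[(b)] Let $p$ be a $p$-value for this design, meaning that $P(\tau<\infty,\ p(X_1,\dots,X_\tau)\le u)\le u$ for all $u$ and all sequences with nonpositive conditional means. Then $F_\mu(\one\{p\le u\})\le u$. Hence $\{i\le m:p(Y_i)\le u\}$ is eventually certified whenever $u<(\alpha-\delta)\mu(p\le u)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A law that is absolutely continuous with respect to $\mu$ is concentrated on the same records, which gives~(a). For~(b), let $\nu\le\mu$ be null and nonzero. Draw a record from $\nu/\nu(\Y)$ and continue it with independent fair signs. The resulting sequence has nonpositive conditional means, and $\tau$ stops it at the end of the record. Thus $\nu(p\le u)\le u\,\nu(\Y)\le u$.
\end{proof}

The last inequality in~(b) is the population form of the BH rule. The corollary covers fixed sample sizes, group-sequential boundaries and sequential probability ratio tests, and the closure is told neither $\tau$ nor $p$. Randomized rules behave differently.

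\begin{example}[A positive price]\label{ex:price}
Each arm yields independent signs that are positive with probability $3/4$. An independent fair coin decides whether one or two are observed. In units of $1/32$, the records $+$, $-$, $++$, $+-$, $-+$, $--$ have $\mu$-masses $12,4,9,3,3,1$. Let $\psi$ indicate $\{+,++\}$, a set of mass $21$.

A null arm that respects the coin falls in this set with probability at most $3/8$, and has record $--$ with probability at least $1/8$. An analyst who knows the design can therefore bound the limiting FDP by $3/21$. Now consider the measure with masses $6,4,0,0,1,1$. It is null and lies below $\mu$, so $F_\mu(\psi)\ge6/32$. By~\eqref{eq:key}, no procedure that is valid for all designs can report this set with probability tending to one at a level below $6/21$.
\end{example}

\begin{remark}[Comparison with a global weight budget]
Consider the collection $1+\sum_{i\in S}w_i(M_{i,t}-1)$ of \citet{deHeide}, with summable weights and uniformly bounded coordinate processes. Take $\varepsilon>0$ with $\alpha(1+\varepsilon)<1$, and $m_0$ with $\sum_{i>m_0}w_i\sup_tM_{i,t}\le\varepsilon$. The constraint for $S=R\setminus\{1,\dots,m_0\}$ gives $1-m_0/|R|\le\alpha(1+\varepsilon)$. The certified sets $R$ thus have bounded size, and the discovery rate is zero.
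\end{remark}

\section{Fixed-sample BH power in a parallel experiment}\label{sec:bh}

Now all active streams are sampled at every update. For the power analysis, assume that the times $A_i$ are deterministic, that $O_t=I_t\ne\varnothing$, and that $X_{i,t}=\xi_{i,t}$ for $i\in I_t$. The vectors $\xi_t=(\xi_{i,t})_i$ are identically distributed, and $\xi_t$ is independent of $\F_{t-1}$. Their coordinates have arbitrary means $\theta_i$, variances at least $\sigma^2>0$, and an arbitrary joint law. Validity needs none of these assumptions.

Put $m_t:=|I_t|$, and let $\lambda_t$ be the largest eigenvalue of the covariance matrix of $(\xi_{i,1})_{i\in I_t}$. The ordinary $z$-statistics and $p$-values are
\[
 Z_{i,t}:=\sS_{i,t}/\sqrt{\sV_{i,t}},\qquad p_{i,t}:=\Pb(Z_{i,t}).
\]
Let $R_t(q)$ be the set rejected by BH at level $q$ \citep{BH}. It consists of the $r$ smallest $p$-values, where $r$ is the largest integer with $p_{(r),t}\le qr/m_t$. Define
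\[
 \widehat\pi_t:=\min\Big\{1,\frac{2\,|\{i\in I_t:p_{i,t}>1/2\}|}{m_t}\Big\},\qquad
 L_t:=\lceil\log(tm_t)\rceil,\qquad J_t:=\{i:A_i\le t-t/L_t\}.
\]
The set $J_t$ omits only the most recent arrivals, and it equals $I_t$ if all streams start together. Call $t$ \emph{regular} if $t\ge L_t^{64}$.

\begin{theorem}[BH at all times]\label{thm:bh}
There is a constant $C$, depending only on $\sigma$ and $\delta$, such that for every $t_0\ge3$ the following holds with probability at least $1-C/L_{t_0}$. For all regular $t\ge t_0$ and all $q\in[1/t,1/2]$ with $R_t(q)\ne\varnothing$,
\begin{equation}\label{eq:bh}
 \frac{F_t(R_t(q)\cap J_t)}{|R_t(q)|}\le\widehat\pi_t\,q+C\Bigg(\sqrt{\frac{\lambda_t\log L_t}{|R_t(q)|}}+\frac1{L_t}\Bigg).
\end{equation}
\end{theorem}

\proofidea For every $t$ and $u$, some threshold strategy has gains close to $\one\{p_{i,t}\le u\}-u$. Its constraint then states that at most $m_tu$ nulls, plus the penalty, have $p_{i,t}\le u$. The main work is to show that $\Lambda(Q_t)$ is essentially at most of order $\lambda_t|R_t(q)|$, although $Q_t$ involves every stream, null or not. See Appendices~\ref{app:track}--\ref{app:bh}.

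\medskip
Suppose that all streams start together and $\alpha\le1/2$. For fixed $q<\alpha-\delta$ and large $t_0$, the closure contains $R_t(q)$ at every regular $t\ge t_0$ with
\begin{equation}\label{eq:threshold}
 |R_t(q)|\ge C'\lambda_t\log\log(tm_t),
\end{equation}
where $C'$ depends only on $\sigma,\delta,\alpha,q$. Since~\eqref{eq:bh} is uniform in $q$, it also covers Storey's adaptive level. If $\widehat\pi_t$ stays bounded away from one and $\delta$ is small, the closure contains BH at the full level $\alpha$.

\begin{corollary}[Stopped BH]\label{cor:stopped}
Suppose that all streams start together. With probability at least $1-\delta-C/L_{t_0}$, the true FDP of $R_t(q)$ is at most the right-hand side of~\eqref{eq:bh}, simultaneously for all $t$ and $q$ as in Theorem~\ref{thm:bh}.
\end{corollary}

\begin{proof}
Combine~\eqref{eq:cover} and~\eqref{eq:bh}.
\end{proof}

Thus ordinary BH remains approximately valid under any global stopping rule that waits for enough discoveries. This is an answer to the question of \citet{deHeide} about useful conditions for stopped BH. Using the corollary requires a bound on $\lambda_t$ and the stationarity assumption. Using the closure requires neither.

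\section{Necessity}

\subsection{The number of discoveries}

\begin{proposition}[The threshold has the right order]\label{prop:lil}
For every $q\in(0,1/2]$ there is $c_q>0$ with the following property. Given an integer $\lambda\ge1$, a time $t_0$ and $\beta>0$, there is a parallel experiment with all nulls true, $\sigma=1$ and $\lambda_t=\lambda$, and a bounded stopping time $\tau\ge t_0$ with regular values, such that
\[
 P\big(|R_\tau(q)|\ge c_q\lambda\log L_\tau\big)\ge1-\beta.
\]
\end{proposition}

In this experiment, a procedure with stopped-FDR control certifies a nonempty set at time $\tau$ with probability at most $\alpha$. So no valid procedure can follow BH under condition~\eqref{eq:threshold} with a sufficiently small constant.

\proofidea Take $\lambda$ copies of each of $k$ independent random walks. Among exponentially many geometrically spaced looks, one makes all $k$ walks significant. See Appendix~\ref{app:lil}.

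\subsection{Why coordinate $e$-processes are not enough}

A \emph{black-box rule} maps the paths of $m$ input processes to a report, and has FDR at most $\alpha$ whenever the inputs of the true nulls are $e$-processes in a common filtration. It may depend on the entire paths. Stopped eBH, closed eBH, their versions with adjusted running maxima, and the globally weighted closure all give rules of this kind.

Consider $m$ independent streams of independent signs with means $\theta_i$. Let the inputs be $M_{i,t}=f_t(X_{i,1},\dots,X_{i,t})$, where $f$ is an $e$-process for fair signs.

\begin{proposition}[Black-box rules have trivial power]\label{prop:blackbox}
For all $d,r,\beta>0$ there is $N$ such that the following holds. Take any $m$, any integer $t_0\ge N$ and any $f$, and put $t_j:=t_0^{3^j}$. Then there is $j\in\{1,\dots,N\}$ such that, whenever $0\le\theta_i\le d/\sqrt{t_j}$ for all $i$, every black-box report $\varphi$ at time $t_j$ satisfies $P(|\varphi|\ge rm)\le\alpha+\beta$.
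\end{proposition}

\proofidea A test supermartingale cannot rise appreciably on many disjoint time scales. On a scale where it does not, most inputs are nearly $e$-processes under the alternative as well. See Appendix~\ref{app:blackbox}.

\medskip
The value $\alpha$ is achieved by ignoring the data and rejecting everything with probability $\alpha$. For comparison, take $m=t_0\to\infty$, with half of the means equal to $d/\sqrt{t_j}$ and the others zero. The empirical distribution function of the $p_{i,t_j}$ tends to $\frac12u+\frac12\Pb(\Pb^{-1}(u)-d)$, which has infinite slope at zero. Hence $|R_{t_j}(q)|\ge rm$ with probability tending to one, for some $r=r(d,q)>0$. If $q<\min(\alpha-\delta,1/2)$, Theorem~\ref{thm:bh} shows that the closure certifies this set with probability tending to one, for each $j\le N$.

\section{Discussion}

A single hypothesis must pay for the possibility of optional stopping. A large family need not, because the streams that fail to become significant reveal how much the stopping rule could have achieved. On a platform this information determines the optimal rate through~\eqref{eq:limit}. In a parallel experiment it suffices once there are many more than $\lambda\log\log(mt)$ discoveries. Reducing each stream to one black-box $e$-process discards it.

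\subsection{Limitations}

Validity is exact, but the power results concern large experiments. The exponent $64$ and the grids were chosen to keep the proofs short, and they say nothing useful about moderate sample sizes. An application would use a smaller dictionary, for which Theorem~\ref{thm:valid} still holds. Observations must be bounded, and the null must hold in the global filtration. Theorem~\ref{thm:bh} is uninformative when $\lambda_t$ is of order $m_t$, as with one control shared by all streams. The converse in Theorem~\ref{thm:platform} concerns independent records and rates attained with probability tending to one, not expected numbers of discoveries. Proposition~\ref{prop:lil} uses experiments with $m\le t$, so it does not settle the dependence on $m$ when $m$ is much larger than $t$.

\subsection{Future work}

It would be useful to have practical dictionaries, the sharp constant in~\eqref{eq:bh}, and versions for unbounded observations. Another problem is to find the optimal rate when a few strong factors drive all streams.

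\appendix
\section{Complete proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:platform}: Optimal discovery rate}\label{app:platform}

\begin{proof}[Proof of (a)]
Fix $k$. Let $g_k\le c$, and let $g_k$ vanish on records of length at least $l$. The total stake at one update is at most $bc$, and the total stake on one arm is at most $lc$. Every feasible $\Gamma$ has entries in $[-1,1]$, so
\[
 \Lambda(Q^k_{T_m})\le\sum_{s\le T_m}\Big(\sum_ia^k_{i,s}\Big)^2\le blc^2m.
\]
Using a fixed large $j$ in~\eqref{eq:penalty} gives $\limsup_mD^k_{T_m}/m\le2^{-j}blc^2$. Hence $D^k_{T_m}=o(m)$. For $m\ge k$ and $x\in\calP_{T_m}$,
\[
 \sum_{i\le m}x_i\psi(Y_i)\le\sum_{i\le m}\big(\psi(Y_i)-G^k_{i,T_m}\big)^++D^k_{T_m}.
\]
The gains are bounded, and $G^k_{i,T_m}=G^{g_k}(Y_i)$ for all but at most $b$ arms. The right-hand side divided by $m$ therefore tends to $\int(\psi-G^{g_k})^+d\mu$. Lemma~\ref{lem:dual} gives~\eqref{eq:attain}.

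If $\alpha_\mu(r)<\alpha-\delta$, choose $\psi$ with $\int\psi\,d\mu=r$ and $F_\mu(\psi)<(\alpha-\delta)\int\psi\,d\mu$. For $r=1$ we may take $\psi\equiv1$. For $r<1$, replace $\psi$ by $\psi+\varepsilon(1-\psi)$, with $\varepsilon$ so small that the strict inequality persists. In both cases the report $(\psi(Y_i))_{i\le m}$ is eventually certified and eventually has size at least $rm$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $f=d\nu/d\mu$. Draw the records from $P_\mu$, and then put each $i\le m$ into a set $S$ independently with probability $f(Y_i)$. Given $S$, the records are independent and their laws are absolutely continuous with respect to $\mu$. Those with $i\in S$ have law $\nu/\nu(\Y)$.

Suppose such an arm is open and has $j-1$ revealed entries. By independence, the conditional law of its next entry given the global past is that of $y_j$ given $y_1,\dots,y_{j-1}$ and $|y|\ge j$. Its mean is nonpositive because $\nu$ is null. Thus all members of $S$ are true nulls under the conditional law, and $\E[\FDP_S(\varphi)\mid S]\le\alpha$. Averaging over $S$, and conditioning instead on the records and $\varphi$, gives~\eqref{eq:key}.

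Put $p:=P_\mu(|\varphi|\ge rm)$ and
\[
 \psi(y):=\frac1m\sum_{i\le m}\E_{P_\mu}\Big[\frac{rm\,\varphi_i}{|\varphi|}\one\{|\varphi|\ge rm\}\ \Big|\ Y_i=y\Big]\in[0,1].
\]
Then $\int\psi\,d\mu=rp$, and~\eqref{eq:key} gives $F_\mu(\psi)\le r\alpha$. Increase $\psi$ to a function $\psi'\le1$ with integral $r$. Since $\nu\le\mu$, this increases $F_\mu$ by at most $r(1-p)$. Hence $\alpha_\mu(r)\le\alpha+1-p$.
\end{proof}

\subsection{The wealth of a threshold strategy}\label{app:track}

In Appendices~\ref{app:track}--\ref{app:bh}, the constants $C,c>0$ and those implied by $O(\cdot)$ depend only on $\sigma$ and $\delta$, and $L$ is larger than such a constant. Call a triple $(L,n,z)$ \emph{relevant} if
\[
 n\ge L^{64},\qquad J\ne\varnothing,\qquad |J|\,n\le2e^L.
\]
This is a deterministic condition. We fix a relevant triple and put $\kappa:=L^6/\sqrt n\le L^{-26}$. We shall use that the normal hazard rate $\Phi'(d)/\Pb(d)$ is increasing, and is at most $1+d$ for $d\ge0$.

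\begin{lemma}[Pathwise tracking]\label{lem:track}
On every path, $0<W_{i,t}\le3$ and $0\le a_{i,t}\le\kappa W_{i,t-1}$. If $i$ is in play at time $t$, then $|\log W_{i,t}-\log h(y_{i,t},\zeta_{i,t})|\le1/L$.
\end{lemma}

\begin{proof}
Let $0\le\zeta\le1+\eta$. Put $\omega:=\sqrt{1+2\eta-\zeta}\ge L^{-3}$ and $d:=(z-y)/\omega$. For $1\le j\le6$,
\[
 |\partial_y^jh|\le C\omega^{-j}(1+|d|)^{j-1}\Phi'(d)\le CL^{4j}h.
\]
For the second inequality, use $h\ge1/2$ if $d\le0$, the hazard bound if $0\le d\le3\sqrt L$, and $(1+d)^5\Phi'(d)\le Ce^{-2L}$ if $d>3\sqrt L$. Moreover $\partial_\zeta h=-\frac12\partial_y^2h$. It follows that $\chi:=\log h$ satisfies
\[
 \chi_{yy}+2\chi_\zeta=-\chi_y^2,\qquad|\partial_y^j\partial_\zeta^l\chi|\le CL^{4(j+2l)}\quad(1\le j+l\le3).
\]
For a stream in play, $0\le\chi_y/\sqrt{v_i}\le CL^5/\sqrt n\le\kappa$. This bounds the stake and shows that the truncation in~\eqref{eq:stake} is inactive.

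Put $x:=X_{i,t}/\sqrt{v_i}$, so that $|x|\le L/\sqrt n\le L^{-4}$. One update moves $(y,\zeta)$ to $(y+x,\zeta+x^2)$, where $\zeta+x^2\le1+\eta$. The function $x\mapsto\chi(y+x,\zeta+x^2)$ has first derivative $\chi_y$ and second derivative $-\chi_y^2$ at zero. Its third derivative is
\[
 \chi_{yyy}+6\chi_{y\zeta}+6x\chi_{yy\zeta}+12x\chi_{\zeta\zeta}+12x^2\chi_{y\zeta\zeta}+8x^3\chi_{\zeta\zeta\zeta}=O(L^{12}).
\]
So the increment of $\chi$ differs from $\log(1+\chi_yx)=\log(W_{i,t}/W_{i,t-1})$ by $O(L^{12}|x|^3)$. The squares $x^2$ sum to at most $2$, so the total error is $O(L^{13}/\sqrt n)$, which is at most $1/L$. Play begins with $W=h(0,0)$ and never resumes after it has ended. Since $h\le2$, we also get $W\le3$.
\end{proof}

\begin{lemma}[Comparison with the $z$-statistic]\label{lem:z}
With probability at least $1-Ce^{-L}$, for all $i\in J$ and $t\in[n-2nL^{-8},n]$, stream $i$ is in play at time $t$ and
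\[
 |\zeta_{i,t}-1|\le\eta/2,\qquad|y_{i,t}-Z_{i,t}|\le L^{-4}(1+|Z_{i,t}|).
\]
\end{lemma}

\begin{proof}
Let $\gamma_i:=\E\xi_{i,1}^2\in[\sigma^2,1]$. Hoeffding's inequality and $|J|n\le2e^L$ show that, with the stated probability,
\[
 |\sS_{i,A_i+s}-s\theta_i|\vee|\sV_{i,A_i+s}-s\gamma_i|\le3\sqrt{sL}\qquad(i\in J,\ s\le n).
\]
We have $n-A_i\ge n/L$ and $(t-A_i)/(n-A_i)=1+O(L^{-7})$. Therefore both $v_i$ and $\sV_{i,t}$ equal $(n-A_i)\gamma_i(1+O(L^{-7}))$, while $\sV_{i,A_i+n_0}/v_i=n_0/(n-A_i)=O(L^{-7})$. Thus $v_i\ge n/L^2$ and $\zeta_{i,t}=1+O(L^{-7})$, so the stream is in play. Next,
\[
 \sS_{i,A_i+n_0}=\frac{n_0}{t-A_i}\sS_{i,t}+O(\sqrt{n_0L}),\qquad\sqrt{n_0L/v_i}=O(Ln^{-1/4}).
\]
Hence $y_{i,t}=Z_{i,t}(1+O(L^{-7}))+O(L^{-7})$.
\end{proof}

\subsection{The penalty of a threshold strategy}\label{app:penalty}

We use two inequalities for a martingale $M$ with $M_0=0$. If its increments are at most $b$ in absolute value, then \citep{Freedman}
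\[
 P\big(\exists t:\ |M_t|\ge x,\ \langle M\rangle_t\le v\big)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big),
\]
where $\langle M\rangle$ is the sum of the conditional variances. Also $\E|M_t|\le C\,\E[(\sum_{s\le t}(M_s-M_{s-1})^2)^{1/2}]$ with an absolute constant \citep{Davis}.

Sums over $i$ now run over $J$. Let $\Sigma$ be the covariance matrix of $(\xi_{i,1})_{i\in J}$, with largest eigenvalue $\lambda\in[\sigma^2,|J|]$. Put $\ell:=\log L$ and $\Theta_t:=\sum_iW_{i,t}$.

\begin{lemma}[The current wealth controls the penalty]\label{lem:penalty}
With probability at least $1-CL^{-14}$, for all $t\le n$,
\[
 D_t\le C\big(\sqrt{\lambda\ell\rho_t}+\rho_t/L\big),\qquad\text{where }\rho_t:=\Theta_t+|J|w+\lambda\ell.
\]
\end{lemma}

\begin{proof}
Let $K$ be a large constant. Fix a power of two $\rho$ with $\max(20|J|w,K\lambda\ell)\le\rho\le e^{2L}$. There are at most $3L$ such values. Put
\[
 T:=\min\{t:\Theta_t>\rho\}\wedge n,\qquad u_s:=\sum_ia_{i,s}^2,\qquad U_t:=\sum_{s\le t}u_s,\qquad\lambda':=\lambda+\kappa\rho.
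\]
By Lemma~\ref{lem:track}, for $s\le T$,
\begin{equation}\label{eq:local}
 \sum_ia_{i,s}\le\kappa\rho,\qquad u_s\le3\kappa^2\rho,\qquad\Theta_s\le2\rho.
\end{equation}
Since $\rho/\lambda'\ge\frac12\min(K\ell,L^{26})$, we can choose $K$ so that each bound $e^{-c\rho/\lambda'}$ below is at most $L^{-15}$.

\emph{Step 1: the squared stakes.} Let $J^+:=\{i\in J:\theta_i>0\}$ and $J^-:=J\setminus J^+$. Put $o_i:=0$ on $J^+$ and $o_i:=3$ on $J^-$, so that $(W_{i,s}-o_i)\theta_i\ge0$ always. Define
\[
 \Psi_t:=\sum_i\big\{(W_{i,t}-o_i)^2-(w-o_i)^2\big\}.
\]
For $t\le T$ we have $\Psi_t\le3\Theta_t+6|J|w\le7\rho$. The increment at time $s$ is
\[
 2\sum_i(W_{i,s-1}-o_i)a_{i,s}\xi_{i,s}+\sum_ia_{i,s}^2\xi_{i,s}^2.
\]
Its conditional mean is at least $\sigma^2u_s$. For $s\le T$, its conditional variance is at most $72\lambda u_s+2u_s^2\le C\lambda'u_s$, and it differs from its conditional mean by at most $15\kappa\rho$.

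Suppose that $U_T>8\rho/\sigma^2$. At the first $t$ with $U_t>8\rho/\sigma^2$ we have $U_t\le9\rho/\sigma^2$. At that time the martingale part of $\Psi$ is at most $-\rho$, and its predictable variation is at most $C\lambda'\rho$. Freedman's inequality gives $P(U_T>8\rho/\sigma^2)\le2e^{-c\rho/\lambda'}$.

\emph{Step 2: the drifts.} Put $\Theta^\pm_t:=\sum_{i\in J^\pm}W_{i,t}$ and $M^\pm_t:=\sum_{s\le t}\sum_{i\in J^\pm}a_{i,s}(\xi_{i,s}-\theta_i)$. Up to $T$, these martingales have increments at most $2\kappa\rho$ in absolute value, and $\langle M^\pm\rangle_t\le\lambda U_t$. By Step~1 and Freedman's inequality, with probability at least $1-CL^{-15}$,
\begin{equation}\label{eq:good}
 U_T\le8\rho/\sigma^2,\qquad\max_{t\le T}|M^\pm_t|\le\rho/20.
\end{equation}
On this event, using $\Theta_0\le\rho/20$,
\begin{equation}\label{eq:drift}
 \sum_{s\le T}\sum_ia_{i,s}|\theta_i|=(\Theta^+_T-\Theta^+_0-M^+_T)-(\Theta^-_T-\Theta^-_0-M^-_T)\le3\rho.
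\end{equation}

\emph{Step 3: the running maxima.} Let $W^*_{i,t}:=\max_{s\le t}W_{i,s\wedge T}$, $\Xi_t:=\sum_iW^*_{i,t}$ and $\Xi_{-1}:=0$. Each $W_i$ is a nonnegative submartingale or supermartingale. In either case, Doob's maximal inequalities give
\[
 P\Big(\max_{s\ge t}W_{i,s\wedge T}\ge x\ \Big|\ \F_t\Big)\le\frac{W_{i,t\wedge T}+\E[W_{i,T}\mid\F_t]}{x}.
\]
Integrate over $x\in[w,3]$, sum over $i$, and use $w\ge e^{-2L}$. This yields
\[
 \E[\Xi_n-\Xi_{t-1}\mid\F_t]\le|J|w+4\rho\log(3/w)\le CL\rho\qquad(0\le t\le n).
\]
As in Garsia's energy inequality, $\Xi_n^2\le2\sum_{t=0}^n(\Xi_t-\Xi_{t-1})(\Xi_n-\Xi_{t-1})$. Hence $\E\Xi_n^2\le CL\rho\,\E\Xi_n\le CL^2\rho^2$.

\emph{Step 4: the covariation matrix.} With $\mathsf A_s:=\operatorname{diag}(a_{i,s})$, write
\[
 Q_T=\sum_{s\le T}\mathsf A_s(\Sigma+\theta\theta^\top)\mathsf A_s+N.
\]
The entry $N_{ii'}$ is the terminal value of a martingale with at most $n$ increments. They are bounded in absolute value by $2a_{i,s}a_{i',s}\le2\kappa^2W^*_{i,n}W^*_{i',n}$. By Davis's inequality and Step~3,
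\[
 \E\sum_{i,i'}|N_{ii'}|\le C\kappa^2\sqrt n\,\E\Xi_n^2\le CL^{14}n^{-1/2}\rho^2\le CL^{-18}\rho^2.
\]
So $\sum_{i,i'}|N_{ii'}|\le\rho^2L^{-3}$ with probability at least $1-CL^{-15}$. For every feasible $\Gamma$,
\[
 \tr(\mathsf A_s\Sigma\mathsf A_s\Gamma)\le\lambda u_s,\qquad
 \tr(\mathsf A_s\theta\theta^\top\mathsf A_s\Gamma)\le\Big(\sum_ia_{i,s}|\theta_i|\Big)^2,\qquad
 \tr(N\Gamma)\le\sum_{i,i'}|N_{ii'}|.
\]
By~\eqref{eq:local} and~\eqref{eq:drift}, the middle terms sum to at most $3\kappa\rho^2$. Since $Q_t\preceq Q_T$ for $t\le T$, we conclude that
\[
 \Lambda(Q_t)\le C(\lambda\rho+\rho^2L^{-3}),\qquad B_t\le\kappa\rho\qquad(t\le T).
\]
In~\eqref{eq:penalty}, take the smallest $j$ with $2^j\ge2+\sqrt{\lambda\rho/\ell}+\rho/(L\ell)$. Then $2^j\ge2B_t$ and $j\le CL$. The weight of the triple is at least $cL^{-14}$, so the logarithm in~\eqref{eq:penalty} is at most $C\ell$. Using $\ell\le C\sqrt{\lambda\ell\rho}$, we obtain
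\begin{equation}\label{eq:Drho}
 D_t\le C\big(\sqrt{\lambda\ell\rho}+\rho/L\big)\qquad(t\le T).
\end{equation}

\emph{Step 5: the choice of $\rho$.} With probability at least $1-CL^{-14}$, both~\eqref{eq:good} and~\eqref{eq:Drho} hold for every admissible $\rho$. Given $t\le n$, take the smallest power of two with
\[
 \rho\ge\max\Big(\max_{s\le t}\Theta_s,\ 20|J|w,\ K\lambda\ell\Big).
\]
It is admissible because $|J|\le e^L$, and it satisfies $t\le T$. It remains to show that $\rho\le C\rho_t$. This is clear unless $\Theta_s>\rho/2$ for some $s\le t$. In that case $\Theta^-_s\le\Theta_0+M^-_s\le\rho/10$, so $\Theta_s^+>2\rho/5$. The process $\Theta^+-M^+$ is nondecreasing, and therefore $\Theta_t\ge\Theta_s^+-\rho/10\ge3\rho/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bh}: BH at all times}\label{app:bh}

\begin{proof}
We may assume that $L_{t_0}$ is large, since otherwise the claim holds by enlarging $C$. There are $O(L^{12})$ triples for each $L$. So Lemmas~\ref{lem:z} and~\ref{lem:penalty} hold for all relevant triples with $L\ge L_{t_0}$, except on an event of probability at most $\sum_{L\ge L_{t_0}}CL^{-2}\le C/L_{t_0}$. The rest of the argument is deterministic.

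Fix a regular $t\ge t_0$, and write $L=L_t$, $m=m_t$ and $p_i=p_{i,t}$. Let $n$ be the smallest grid value with $n\ge t$. Then $n-t\le2tL^{-8}$, so $n\le2t$ and $J_t\subseteq J\subseteq I_t$. There is nothing to prove if $J=\varnothing$. Otherwise every triple $(L,n,z)$ is relevant, belongs to $\K_t$, and has $\lambda\le\lambda_t$. Put $\varepsilon(r):=\sqrt{\lambda_t\ell/r}+1/L$.

\emph{Claim.} Let $u\in[e^{-L},1/2]$ and $r\ge\max(1,mu)$, and suppose that at most $2r$ of the $p_i$ are at most $2u$. Then every $x\in\calP_t$ satisfies
\begin{equation}\label{eq:claim}
 \sum_{i\in J}x_i\one\{p_i\le u\}\le u\sum_{i\in J}x_i+Cr\,\varepsilon(r).
\end{equation}

The left-hand side is at most $2r$, so we may assume that $r\ge\lambda_t\ell$. Let $z_u:=\Pb^{-1}(u)\in[0,\sqrt{2L}]$ and $\Delta:=L^{-2}$. Choose a grid point $z\in[z_u-2\Delta,z_u-\Delta]$. The hazard bound gives
\[
 \Pb(z_u-3\Delta)\le u\,e^{3\Delta(1+z_u)}\le(1+1/L)u.
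\]
Since $z/\sqrt{1+2\eta}\ge z_u-3\Delta$, it follows that $w\le(1+2/L)u$.

By Lemma~\ref{lem:z}, $\sqrt{1+2\eta-\zeta_{i,t}}\le2L^{-3}$ for $i\in J$. If $p_i\le u$, then $Z_{i,t}\ge z_u$, and the same lemma gives $y_{i,t}\ge z+\Delta/2$. Lemma~\ref{lem:track} then yields
\[
 W_{i,t}\ge e^{-1/L}\,\Pb(-L/4)\ge1-2/L.
\]
If $p_i>2u$, then $Z_{i,t}<z_u-3\Delta$ and $y_{i,t}\le z-\Delta/2$, so
\[
 W_{i,t}\le e^{1/L}\big(e^{-2L}+\Pb(L/4)\big)\le3e^{-2L}.
\]
Thus $\Theta_t\le6r+3me^{-2L}\le9r$ and $|J|w\le2r$. Lemma~\ref{lem:penalty} gives $D_t\le Cr\varepsilon(r)$. The constraint of this triple is $\sum_{i\in J}x_i(W_{i,t}-w)\le D_t$, and wealth is nonnegative. Therefore
\[
 (1-2/L)\sum_{i\in J}x_i\one\{p_i\le u\}\le(1+2/L)\,u\sum_{i\in J}x_i+Cr\varepsilon(r).
\]
The two terms with the factor $2/L$ contribute at most $6r/L$, which proves the claim.

Apply the claim first with $u=1/2$ and $r=m$. Rearranging gives
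\[
 \tfrac12\sum_{i\in J}x_i\le|\{i:p_i>1/2\}|+Cm\varepsilon(m).
\]
Since also $\sum_{i\in J}x_i\le m$, we have $\sum_{i\in J}x_i\le m\widehat\pi_t+Cm\varepsilon(m)$.

Apply it next with $r=|R_t(q)|$ and $u=qr/m\in[e^{-L},1/2]$. Then $R_t(q)=\{i:p_i\le u\}$. The hypothesis of the claim holds: if $k>2r$ of the $p$-values were at most $2u$, then $p_{(k)}<qk/m$, contradicting the maximality of $r$. As $\varepsilon(m)\le\varepsilon(r)$, Equation~\eqref{eq:claim} gives
\[
 \sum_{i\in R_t(q)\cap J_t}x_i\le\widehat\pi_t\,qr+Cr\varepsilon(r).
\]
Maximizing over $x\in\calP_t$ proves~\eqref{eq:bh}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lil}: The threshold has the right order}\label{app:lil}

\begin{proof}
Take $k$ independent sequences of fair signs, and let each be observed by $\lambda$ identical streams. Then $m=k\lambda$, the top eigenvalue is $\lambda$, and $\sV_{i,t}=t$. Put
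\[
 z_q:=\Pb^{-1}(q),\qquad p:=\tfrac12\Pb(z_q+1),\qquad N:=\lceil kp^{-k}\rceil,\qquad n_j:=k^{2(k+j)}\quad(0\le j\le N).
\]
For large $k$, every $n_j$ is regular and at least $t_0$. Moreover $\log L_{n_j}\le k/c_q$, with $c_q$ depending only on $q$.

For large $k$, the central limit theorem shows that each walk gains at least $(z_q+1)\sqrt{n_j}$ on $(n_{j-1},n_j]$ with probability at least $p$, uniformly in $j$. These events are independent over walks and intervals. So, with probability at least $1-(1-p^k)^N\ge1-e^{-k}$, they occur for all walks on one interval. By Hoeffding's inequality, the probability that some walk is below $-\sqrt{n_j}$ at some time $n_{j-1}$ is at most $kNe^{-k^2/2}$, which tends to zero.

Hence, with probability tending to one as $k\to\infty$, there is $j\in\{1,\dots,N\}$ such that all $p$-values at time $n_j$ are at most $q$. At that time BH rejects all $k\lambda\ge c_q\lambda\log L_{n_j}$ hypotheses. Let $\tau$ be the first such $n_j$, or $n_N$ if there is none.
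\end{proof}

\subsection{Proof of Proposition~\ref{prop:blackbox}: Black-box rules have trivial power}\label{app:blackbox}

\begin{proof}
Fix a small $\varepsilon>0$, and take $N\ge4\varepsilon^{-8}$ with $e^{d/\sqrt N}\le1+\varepsilon$. Let $P_0$ be the law of one stream of fair signs, and let $\overline M$ be the Snell envelope of $f$ under $P_0$ with horizon $t_N$. It is a nonnegative supermartingale that dominates $f$, and $\overline M_0\le1$. Define
\[
 B_j:=\{\overline M_t>\overline M_{t_{j-1}}+\varepsilon\text{ for some }t\in[t_{j-1},t_j]\}.
\]
By Ville's inequality, $\max_t\overline M_t\le\varepsilon^{-2}$ with probability at least $1-\varepsilon^2$. On that event, $B_j$ forces an upcrossing during $[t_{j-1},t_j]$ of an interval $[l\varepsilon/2,(l+1)\varepsilon/2]$, for some integer $0\le l\le2\varepsilon^{-3}$. By Doob's upcrossing inequality, the expected number of upcrossings of this interval is at most $l$. Hence $\sum_{j=1}^NP_0(B_j)\le N\varepsilon^2+4\varepsilon^{-6}$, and some $j$ has $P_0(B_j)\le2\varepsilon^2$. Fix this $j$.

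Consider a stream with mean $\theta\in[0,d/\sqrt{t_j}]$. Its likelihood ratio up to $t_j$ has second moment $(1+\theta^2)^{t_j}\le e^{d^2}$ under $P_0$. By the Cauchy--Schwarz inequality, $B_j$ has probability at most $c\varepsilon$ for this stream, where $c:=\sqrt2\,e^{d^2/2}$. Its likelihood ratio up to $t_{j-1}$ is at most $(1+\theta)^{t_{j-1}}\le1+\varepsilon$.

Let $S$ be the set of streams for which $B_j$ fails, and condition on $S$. The streams remain independent. For $i\in S$ and any global stopping time $\tau\le t_j$ we have $M_{i,\tau}\le\overline M_{i,\tau\wedge t_{j-1}}+\varepsilon$. Given the other streams, $\tau$ is a stopping time of stream $i$. The first $t_{j-1}$ observations of that stream have conditional density at most $(1+\varepsilon)/(1-c\varepsilon)$ with respect to $P_0$. Optional stopping under $P_0$ therefore gives
\[
 \E[M_{i,\tau}\mid S]\le\gamma:=\frac{1+\varepsilon}{1-c\varepsilon}+\varepsilon.
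\]
Freeze all inputs at $t_j$. From time one onwards, multiply them all by a single independent Bernoulli variable with mean $1/\gamma$, revealed at time one. Under the conditional law, the modified inputs with $i\in S$ are $e$-processes in a common filtration. With probability $1/\gamma$ the modified inputs are the original ones, so validity of the rule gives $\E[\FDP_S(\varphi)\mid S]\le\gamma\alpha$.

On $\{|\varphi|\ge rm\}$ we have $\FDP_S(\varphi)\ge1-(m-|S|)/(rm)$. Since $\E[m-|S|]\le c\varepsilon m$,
\[
 P(|\varphi|\ge rm)\le\gamma\alpha+c\varepsilon/r.
\]
This is at most $\alpha+\beta$ if $\varepsilon$ is small enough.
\end{proof}

\end{document}
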